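# Belief updating for pure Prolog is unsolvable, even with first-order questions

Claude

*Autonomous unpublished manuscript*

**Abstract**

De Raedt and Bruynooghe solved the belief update problem for functor-free knowledge bases and asked whether it can be solved for full pure Prolog. We show that it cannot, even when the intended interpretation is the least model of a definite program and the oracle answers every first-order question about it. One constant, one unary functor and one binary predicate suffice. The knowledge base and the constraint theory can be fixed, with a single positive example as the new constraint. The exact degree of the problem is $\mathbf 0''$, and it is $\mathbf 0'$ when the target obeys a given, sufficiently large, computable depth-bound. Solving the unrestricted problem in the limit requires exactly a high degree. Blind search attains all three bounds without asking a question. We also determine the finite languages in which the problem is solvable.

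*Keywords.* Belief updating, integrity constraints, oracle, pure Prolog, inductive inference, Turing degrees, locality.

## 1. Introduction

De Raedt and Bruynooghe [6] introduced belief updating as a common generalization of knowledge base updating and concept-learning. A knowledge base must be revised to satisfy a new integrity constraint along with the old ones, with help from an oracle that knows the intended interpretation. They gave a sound and complete procedure for a functor-free subset of Prolog and left full pure Prolog open. For functors they suggested either tolerating non-termination or imposing a depth-bound, as Shapiro does [15].

The undecidability of constraint checking does not settle their question, since a procedure need not check its answer and may learn from the oracle what it cannot compute. Nor do the classical negative results on inductive inference apply directly. They hide the working of the target program, whereas here all its predicates can be inspected. With first-order questions, one can even have each of its clauses confirmed.

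We answer the question negatively. We construct a program that carries out a diagonalization in full view of the oracle, while first-order questions reveal nothing about how it will turn out. This gives the exact degree of the problem, both without a depth-bound and with a sufficiently large computable one. The lower bounds hold in every language that has a functor and a predicate of positive arity, one of them at least binary. In all other finite languages the problem is solvable.

Section 2 fixes the framework and Section 3 specifies the problem. Section 4 presents the construction, and Section 5 proves the theorems. Sections 6, 7 and 8 contain a discussion, related work and conclusions.

## 2. A logical framework for knowledge bases with functors

We follow [11] for logic programming and [16] for recursion theory. A *language* is a finite set of constants, functors and predicates, with at least one constant. Functors have positive arity.

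**Definition 2.1.** A language is *rich* if it contains a functor and a predicate of positive arity, at least one of which has arity two or more.

**Definition 2.2.** A *knowledge base* $KB$ is a finite set of definite clauses, and $M(KB)$ is its least Herbrand model. An *integrity constraint* is a range-restricted clause, written $B_1,\dots,B_n\to A_1,\dots,A_m$ with a disjunctive right-hand side. $KB$ *satisfies* a constraint that is true in $M(KB)$.

This is the satisfaction criterion of [6]. Range-restricted means that every variable of the head occurs in the body.

**Definition 2.3.** Let $h$ map ground atoms to natural numbers. $KB$ is *$h$-easy* if every $A\in M(KB)$ has a proof tree of depth at most $h(A)$.

We write $\varphi_i$ for the $i$th partial computable function, $W_i$ for its domain, and $Z'$ for the jump of $Z\subseteq\mathbb N$. A set $Z$ is *high* if $\emptyset''\le_T Z'$.

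Two elements of a relational structure are *adjacent* if they occur together in a true atom. The *$r$-ball* of an element is the substructure induced by the elements at distance at most $r$ from it. Its *$r$-type* is the isomorphism type of this ball with the centre distinguished. We use the effective form of Hanf's theorem [10], due to Seese.

**Theorem 2.4** (see [4, Theorems 2.4 and 3.1]). *From $d$ and a first-order sentence over a finite relational signature, one can compute a Boolean combination of statements "at least $k$ elements have $r$-type $\tau$" that is equivalent to the sentence in all structures of degree at most $d$.*

## 3. Problem-specification

**Definition 3.1.** A *first-order question* asks whether a first-order sentence with equality holds in the intended interpretation. Quantifiers range over the *active domain*, the set of subterms of arguments of true atoms.

In our examples over one constant and one unary functor, the active domain is the whole Herbrand universe. First-order questions include the membership questions of [6]. They also simulate existential questions, since one can list the answers and ask after each whether another exists. One can also ask whether any given constraint is true.

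The *belief update problem* for a language $L$ is the following.

- *Given*:
  - a knowledge base $KB$ and a finite constraint theory $IT$ that it satisfies, both in $L$;
  - a new constraint $IC$ in $L$;
  - an oracle for first-order questions about the least model of an unknown *target* knowledge base in $L$, which satisfies $IT\cup\{IC\}$.
- *Find*: a *solution*, that is, a knowledge base satisfying $IT\cup\{IC\}$.

Thus a solution always exists. It need not agree with the target, and we allow it to use new predicates. These conventions only strengthen a lower bound.

**Definition 3.2.** A procedure is *sound and complete* if it halts with a solution on every instance. It *succeeds in the limit* if, on every instance, its current conjecture is from some time on one fixed solution. It is *$Z$-computable* if it may consult the set $Z$ in addition to the oracle.

## 4. The method

The construction rests on two observations.

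First, suppose a constraint requires a bit to have a value, and definite clauses copy that bit along a chain. If the chain ends, its end dictates the value. If it never ends, a solution must choose a value. We shall end the chain, with the opposite value, when a candidate solution commits itself.

Secondly, in a structure of bounded degree a first-order question only counts neighbourhoods. If every neighbourhood that could appear late in the computation appears infinitely often anyway, these counts do not reveal whether the chain ends.

### 4.1. A sequence of commands

Two registers hold a pair of bits, on which three *commands* act:

$$\mathsf F:(\alpha,\beta)\mapsto(1-\alpha,\beta),\qquad \mathsf S:(\alpha,\beta)\mapsto(\beta,\alpha),\qquad \mathsf N:(0,\beta)\mapsto(\alpha',\beta).$$

The command $\mathsf N$ requires register 1 to hold 0 and puts an arbitrary new bit there. There are twelve possible transitions. A *valuation* of an infinite command sequence is a sequence of pairs obeying the commands.

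Following one bit through the flips and swaps gives a *thread*. A thread starts at the beginning or at an $\mathsf N$. It ends if it occupies register 1 when a later $\mathsf N$ is executed. A valuation amounts to an initial value for each thread such that every finite thread ends with 0.

Let $B=\mathsf{NSSFNFFSFS}$. When $B$ is followed by $\mathsf N$, the successive pairs must be

$$(0,\beta),(1,\beta),(\beta,1),(1,\beta),(0,\beta),(0,\beta),(1,\beta),(0,\beta),(\beta,0),(1-\beta,0),(0,1-\beta).$$

Hence $BB$, followed by $\mathsf N$, makes all twelve transitions, whatever $\beta$ is. It returns the thread in register 2 to that register with its value unchanged.

Let $R(2e,\ell)$ say that $\varphi_e(e)$ does not halt within $\ell$ steps. Let $R(2e+1,\ell)$ say that a new element enters $W_e$ at step $\ell$. Put

$$\mu_x(\ell)=|\{\ell'\le\ell:R(x,\ell')\}|,\qquad \mathit{Inf}=\{x:\mu_x\text{ is unbounded}\}.$$

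Then $\mathit{Inf}$ is $\Pi^0_2$-complete, and $2e\in\mathit{Inf}$ iff $e\notin\emptyset'$.

The *command sequence of $x$* is generated in stages. Initially no index is cancelled. At stage $\ell$, with $n$ declarations made so far:

1. Issue $BB$.
2. If $\varphi_i(n)$ halts within $\ell$ steps for some uncancelled $i<\mu_x(\ell)$, cancel the least such $i$ and *declare* the least bit $d_n\ne\varphi_i(n)$. Otherwise, if $R(x,\ell)$ holds, declare $d_n=0$.
3. If $d_n$ was declared, issue $\mathsf{NSF}^{d_n}$.

The *$n$th main thread* is the thread in register 2 at the start of the stages preceded by exactly $n$ declarations. It has the same value at all these starts. If $d_n$ is declared, the first $\mathsf N$ of the next stage ends this thread and forces that value to be $d_n$. Every thread other than the main threads ends within seven commands.

**Lemma 4.1.**

(a) *If $x\in\mathit{Inf}$, all threads are finite and there is one valuation. Otherwise there are finitely many declarations, one infinite thread and two valuations.*

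(b) *Every valuation makes each of the twelve transitions infinitely often.*

(c) *Let $x\notin\mathit{Inf}$, with $n^*$ declarations in all. If $\varphi_i(n)=d_n$ for all $n<n^*$ and $\varphi_i(n^*)$ halts, then $i\ge\mu_x(\ell)$ for all $\ell$.*

**Proof.** Every stage with $R(x,\ell)$ makes a declaration, and any other declaration cancels an index below $\sup\mu_x$. This gives (a). Part (b) follows from the blocks $BB$. For (c), suppose $i<\sup\mu_x$. If $i$ is cancelled, $\varphi_i$ disagrees with a declaration. If it is never cancelled, the halting of $\varphi_i(n^*)$ eventually causes a further declaration. Both are impossible. □

### 4.2. A counter machine

Number the commands 0, 1, 2. Let $G((2x+1)2^k)$ be the $k$th command of $x$, for $k\ge0$. Then $G$ is computable and total on the positive integers.

We use a fixed counter machine [12]. An instruction increments a counter, decrements a positive counter, tests a counter for zero, or executes a command. A *branch* is an instruction together with, for a test, its outcome. The machine starts with $\mathtt z=2x+1$ and all other counters zero.

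```
loop
    while z > 0 do  z := z-1;  w := w+1;  c := G(w)  endwhile
    while w > 0 do  w := w-1;  z := z+2  endwhile
    execute command number c and set c to 0
endloop
```

The subroutine for $G$ preserves $\mathtt w$, does not access $\mathtt z$, and clears its scratch counters. Call one pass through the outer loop a *round*. Round $k$ starts with $\mathtt z=(2x+1)2^k$ and executes the $k$th command of $x$.

From now on a valuation $v$ is indexed by machine steps. Thus $v_t$ is the pair before step $t\ge0$, and only commands change it. Let $q_t$ be the instruction at step $t$. The *event* at step $t$ consists of its branch, $v_t$ and $v_{t+1}$.

**Lemma 4.2.** *There is a finite set $E$ such that, for every $x$ and every valuation of $x$, the events that occur are exactly those of $E$, and each occurs infinitely often.*

**Proof.** On entry to the subroutine, $\mathtt c$ is $G(\mathtt w-1)$, or 0 if $\mathtt w=1$. So the branches used by a call depend only on $\mathtt w$. A round starting with $\mathtt z=z\ge1$ makes the calls $1,\dots,z$. The remaining branches of its two while-loops are the same for all $z\ge 1$. The set of branches used in these loops therefore increases with $z$, and equals a fixed set for all large $z$.

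The pair of bits is constant during these loops. By Lemma 4.1(b), each pair is present in infinitely many rounds. So every combination of a branch in the fixed set with a pair occurs infinitely often. The events in the last line of the loop depend only on which of the twelve transitions is made, and Lemma 4.1(b) applies again. □

### 4.3. The knowledge base

We first use a constant $0$, a unary functor $s$, a binary predicate $up$ and finitely many unary predicates. We identify $s^n(0)$ with $n$.

**The grid.** For $u\ge1$ and $j\in\mathbb Z$, put $\langle u,j\rangle=u(u-1)/2+j$. Then $\langle u+1,j\rangle=\langle u,u+j\rangle$. Every natural number is uniquely $\langle u,j\rangle$ with $0\le j<u$, and we call $u$ its *row* and $j$ its *column*. Consider the clauses

```
first(0) ←                     up(0,s(0)) ←
first(Y) ← first(X), up(X,Y)
inner(s(Y)) ← up(X,Y)
up(s(X),s(Y)) ← up(X,Y), inner(s(X))
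up(s(X),s(s(Y))) ← up(X,Y), first(s(X))
```

Induction on rows gives their least model, the *grid*. In it, $first$ holds in column 0, $inner$ holds elsewhere, and $up$ maps $\langle u,j\rangle$ to $\langle u+1,j\rangle$ for $0\le j<u$.

**The marks.** Assign distinct primes $p_j$ to the counters, and put

$$g_j=p_j^{\prod_i(p_i-1)},\qquad D=\prod_j g_j,\qquad m_t=(2D+1)^t\prod_j g_j^{c_j(t)},$$

where $c_j(t)$ is the value of counter $j$ before step $t$. By Fermat's theorem, $m_t\bmod p_j$ is 1 if $c_j(t)=0$ and is 0 otherwise. Let $p(q)=p_j$ if $q$ tests counter $j$, and let $p(q)=1$ for other instructions. Given $q_t$, the branch at step $t$ and the residue $m_t\bmod p(q_t)$ determine each other. So $q_{t+1}=next(q_t,m_t\bmod p(q_t))$ for a fixed function $next$, extended arbitrarily to unused residues.

The number $a_q=Dm_{t+1}/m_t$ depends only on $q=q_t$, and is an integer greater than $2D$. Put $b_q=a_q-D$. Then $b_q>2$ and $m_{t+1}>2m_t$. Step $t$ is represented by the *marks*

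$$y(t,k)=\langle Dm_t+b_{q_t}k,\ a_{q_t}k\rangle,\qquad 1\le k\le m_t.$$

These are inner elements for $k<m_t$. The last mark is $y(t,m_t)=\langle Dm_{t+1}+1,0\rangle$. Rows strictly increase along the sequence of all marks.

To illustrate the geometry, take $D=2$, $a_q=6$ and $m_t=3$. The marks are $\langle10,6\rangle$, $\langle14,12\rangle$ and $\langle18,18\rangle=\langle19,0\rangle$. The last row records $m_{t+1}=9$.

**The intended interpretations.** Let $I(x,v)$ consist of the grid and the following atoms at each mark $y=y(t,k)$, where $v_t=(\alpha,\beta)$:

$$at_{q_t,k}(y),\qquad bit_{1,\alpha}(y),\qquad bit_{2,\beta}(y).$$

The second index of $at_{q,k}$ is always read modulo $p(q)$.

**The clauses.** For each instruction $q$ and residue $i$ we define two *links*. Each has a body $\Lambda$, a target term $T$ and a label.

- The *inner link* uses $(a,b)=(a_q,b_q)$. Its body is $at_{q,i}(X_0),inner(X_0),up(X_0,X_1),\dots,up(X_{b-1},X_b)$. Its target is $s^a(X_b)$ and its label is $(q,i+1)$.
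- The *turning link* uses $q'=next(q,i)$ and $(a,b)=(a_{q'},b_{q'})$. Its body is $at_{q,i}(X_0),first(X_0),up(X_0,X_1),\dots,up(X_{b-2},X_{b-1})$. Its target is $s^a(X_{b-1})$ and its label is $(q',1)$.

By the formula for the marks, exactly one link applies at each mark in $I(x,v)$, and its target is the next mark.

A link *connects* $(\kappa,c)$ to $(\kappa,c)$ for each register $\kappa$ and bit $c$, except for the turning links of commands:

- for $\mathsf F$, it connects $(1,c)$ to $(1,1-c)$ and $(2,c)$ to $(2,c)$;
- for $\mathsf S$, it connects $(\kappa,c)$ to $(3-\kappa,c)$;
- for $\mathsf N$, it connects only $(2,c)$ to $(2,c)$.

The knowledge base $\Gamma$ contains the grid clauses and, for every link, $at_{\text{label}}(T)\leftarrow\Lambda$. Whenever the link connects $(\kappa,c)$ to $(\kappa',c')$, it also contains

$$bit_{\kappa',c'}(T)\leftarrow\Lambda,\,bit_{\kappa,c}(X_0),\qquad bit_{\kappa,c}(X_0)\leftarrow\Lambda,\,bit_{\kappa',c'}(T).$$

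Finally, it contains $bit_{1,0}(X)\leftarrow at_{q,0}(X)$ for the instruction $q$ that executes $\mathsf N$.

The theory $IT$ consists of the clauses of $\Gamma$, read as constraints, together with

$$at_{q_0,1}(X)\to bit_{2,0}(X),bit_{2,1}(X),\qquad\qquad bit_{2,0}(X),bit_{2,1}(X)\to\ .\tag{1}$$

Neither $\Gamma$ nor $IT$ depends on $x$. The new constraint $IC_x$ is the positive example $\to at_{q_0,1}(y(0,1))$, which is computable from $x$.

**Lemma 4.3.** *Let $v$ be a valuation of $x$.*

(a) *$\Gamma$ satisfies $IT$.*

(b) *$I(x,v)$ satisfies $IT\cup\{IC_x\}$. It is the least model of $\Gamma$ extended with the example and at most one further ground fact.*

(c) *Every Herbrand model of $IT\cup\{IC_x\}$ contains all atoms of $I(x,v)$, except possibly the bit atoms of the infinite thread.*

(d) *There is a computable $h_0$, independent of $x$ and $v$, such that for even $x$ the interpretation $I(x,v)$ is the least model of a range-restricted $h_0$-easy knowledge base.*

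**Proof.** $M(\Gamma)$ is the grid, which gives (a). The description of the links shows that $I(x,v)$ is closed under $\Gamma$, and it plainly satisfies (1) and $IC_x$.

From the example, $\Gamma$ derives all $at$ atoms in order. The bit clauses derive all atoms of a thread from any one of them. The clause for $\mathsf N$ supplies one atom of every finite thread, and one fact does the same for the infinite thread, if there is one. This proves (b) and (c).

For (d), let $x$ be even. If $x\in\mathit{Inf}$, every stage makes a declaration, so every thread ends within 30 rounds. Take $\Gamma$ and the example. If $x\notin\mathit{Inf}$, add the first atom of each of the finitely many main threads.

In both cases a true bit atom can be derived forwards from a fact, or backwards from a mark at most 30 rounds later. Grid atoms and $at$ atoms have proofs using no number larger than their largest argument. Every mark exceeds $x$. So, given an atom, we can simulate the machine for the finitely many relevant $x$ and compute a bound on all numbers needed in its proof. A proof need not repeat an atom along a path, so we obtain a computable bound on its depth. □

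## 5. Theoretical properties of the construction

The main lemma says that every first-order question can be answered from $x$ and finitely much of the valuation.

**Lemma 5.1.** *There is an algorithm that, given $x$, a first-order sentence and access to a valuation $v$ of $x$, decides whether the sentence holds in $I(x,v)$.*

**Proof.** Replace $s$ by its graph and eliminate the definable constant $0$. The structure $I=I(x,v)$ then has degree at most four. By Theorem 2.4, it suffices to compute the number, finite or infinite, of elements of any given $r$-type. We compare $I$ with finitely many fixed structures.

*Step 1: the unmarked plane.* Let $H$ have domain $\mathbb Z^2$, with

$$s(u,j)=(u,j+1),\qquad up(u,j)=\begin{cases}(u+1,j)&j\ge0,\\(u+1,j-1)&j<0.\end{cases}$$

Let $first$ hold where $j=0$, and $inner$ elsewhere. The structure $H$ is connected and invariant under translations of $u$.

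Suppose $\lambda\ge1$ and $u_0-|j_0|\ge5\lambda$. Let $Q$ be the box $|u-u_0|,|j-j_0|\le\lambda$. We claim that $\langle\cdot,\cdot\rangle$ is injective on $Q$ and that, for $r<\lambda$, it maps the $r$-ball of $(u_0,j_0)$ in $H$ isomorphically onto the $r$-ball of $\langle u_0,j_0\rangle$ in the grid.

For points of $Q$ with $u<u'$ we have $\langle u',j'\rangle-\langle u,j\rangle\ge u-2\lambda>0$, which gives injectivity. Also $|j|\le u-3$ throughout $Q$. Hence $\langle u,j\rangle$ has row $u$ and column $j$ if $j\ge0$, and has row $u-1$ and column $u-1+j>0$ if $j<0$. So the map preserves $first$ and $inner$ and commutes with $s$ and $up$.

Both $s$ and $up$ are injective in both structures. A grid element lacks an $up$-predecessor iff it is last in its row. On $Q$ this means $j=-1$, exactly as in $H$. Adjacent points of $H$ differ by at most one in each coordinate, so the $r$-ball and its neighbours lie in $Q$. The claim follows.

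*Step 2: templates.* An event $\varepsilon\in E$ determines an instruction $q$, a residue $i$, the next instruction $q'$ and two pairs of bits. For an integer $n$, the *template* $H_\varepsilon$ is $H$ with the following marks:

- $(n-b_qk,\,-Dk)$ for $k\ge0$, carrying $at_{q,i-k}$ and the first pair;
- $(n-1+b_{q'}k,\,a_{q'}k)$ for $k\ge1$, carrying $at_{q',k}$ and the second pair.

Up to isomorphism this does not depend on $n$. Ordered by $j$, the marks have strictly increasing $u$. Consecutive marks differ by at most $A=\max_q a_q$ in each coordinate. Each template is definable in Presburger arithmetic, and $E$ is a fixed finite set. It is therefore decidable whether an $r$-type occurs in some template.

*Step 3: balls around marks.* Let $\varepsilon$ be the event at step $t$, and take $n=Dm_{t+1}+1=a_qm_t+1$. Then

$$\langle n-b_qk,-Dk\rangle=y(t,m_t-k)\quad(0\le k<m_t),$$

$$\langle n-1+b_{q'}k,a_{q'}k\rangle=y(t+1,k)\quad(1\le k\le m_{t+1}),$$

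and corresponding marks carry the same $at$ and $bit$ predicates.

Put $\lambda=rA+1$ and suppose $m_t\ge10\lambda$. Let $y$ be either $y(t,m_t-k)$ with $0\le k\le m_t/2$, or $y(t+1,k)$ with $1\le k\le m_{t+1}/2$. We claim that $y$ has the same $r$-type as the corresponding mark $(u_0,j_0)$ of $H_\varepsilon$.

In the two cases, $u_0-|j_0|$ equals $a_q(m_t-k)+1$ and $D(m_{t+1}-k)$ respectively. Both are at least $5\lambda$, so Step 1 applies. Adjacency changes the row in $I$, and the coordinate $u$ in $H_\varepsilon$, by at most one. So every mark in either $r$-ball is at most $r$ places from the centre in the sequence of marks. Since $m_t/2>r$, all such marks are matched by the displayed equations. In the template they lie in $Q$. Injectivity on $Q$ now shows that the isomorphism of Step 1 respects the marks.

*Step 4: an $r$-type that occurs in a template occurs infinitely often in $I$.* By connectedness, the given ball in $H_\varepsilon$ lies within a larger ball centred at $(n,0)$. By Lemma 4.2, $\varepsilon$ occurs at infinitely many steps $t$. By Step 3, the larger ball is reproduced around $y(t,m_t)$ for all sufficiently late such steps.

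*Step 5: beyond a row computable from $x$ and $r$, every element of $I$ has an $r$-type that occurs in a template.* Compute $t_0$ with $m_{t_0}\ge10(2rA+1)$. Consider an element whose row exceeds both $10(r+1)$ and $Dm_{t_0+1}+1+r$.

Suppose its $r$-ball contains a mark. That mark belongs to a step $t>t_0$. Step 3 applies to it with radius $2r$, using step $t-1$ or $t$ according to the half of step $t$ in which it lies. The given ball is contained in the $2r$-ball of the mark, so its type occurs in a template.

Suppose its $r$-ball contains no mark. Write the element as $\langle u,j\rangle$ with $|j|\le u/2$, where $u$ is its row or the next one. Step 1, with $\lambda=r+1$, identifies its ball with a ball of $H$. A template has at most one mark for each $j$, so a translate of this ball is unmarked in any template.

*Step 6: counting.* If an $r$-type occurs in a template, its count in $I$ is infinite by Step 4. Otherwise all its occurrences lie in the finitely many rows excluded in Step 5. They can be counted from $x$ and a finite part of $v$. □

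**Lemma 5.2.** *For every rich language $L$ there is a computable translation $A\mapsto A^*$ of atoms into $L$ under which Lemma 4.3(a), (b), (d) and Lemma 5.1 remain true. If $J$ is a Herbrand model of the translated constraints, then $\{A:A^*\in J\}$ is a model of the original ones.*

**Proof.** Choose a constant for $0$. If $L$ has a predicate $p$ of arity at least two, take any functor $f$ and put $P(X,Y)=p(X,Y,\dots,Y)$. Otherwise take a unary $p$ and a functor $f$ of arity at least two, and put $P(X,Y)=p(f(X,Y,\dots,Y))$. Replace $s(X)$ by $f(X,\dots,X)$, and call the resulting ground terms *numerals*. With $U_0,\dots,U_{K-1}$ the unary predicates of $\Gamma$, put

$$U_\kappa(Y)^*=P(\kappa,Y),\qquad up(X,Y)^*=P(s^K(X),Y).$$

This is injective and commutes with substitution, which proves the last assertion.

Subterms of numerals are numerals. So if all body atoms in a ground instance of a translated range-restricted clause are translations, then all its variables are bound to numerals. The instance is then the translation of an original instance. Hence least models, proof depths and satisfaction of constraints are preserved.

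It remains to translate questions back. The active domain consists of the numerals and, in the second case, the terms $f(X,Y,\dots,Y)$ with $P(X,Y)$ true. By cases, every quantifier can thus be replaced by quantifiers over numerals. An atom is true iff it equals a true $P(X,Y)$ for some numerals $X,Y$, and the truth of $P(X,Y)$ is expressible in $I(x,v)$.

Equations between terms are reduced by recursion. Equations between non-variables decompose or are false. For a numeral variable $X$, the equation $X=f(T_1,\dots,T_k)$ becomes $\exists Y(X=s(Y)\wedge\bigwedge_i Y=T_i)$. Equations $X=Y$ and $X=0$ remain, and all others are false. □

**Theorem 5.3.** *Let $L$ be a rich language and let $Z\subseteq\mathbb N$.*

1. *The belief update problem for $L$ has a $Z$-computable sound and complete procedure iff $\emptyset''\le_T Z$.*
2. *It has a $Z$-computable procedure that succeeds in the limit iff $Z$ is high.*
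3. *For every computable $h\ge h_0$, with $h_0$ as provided by Lemmas 4.3(d) and 5.2, its restriction to $h$-easy targets has a $Z$-computable sound and complete procedure iff $\emptyset'\le_T Z$.*

*The upper bounds need no questions. The lower bounds hold with $KB$ and $IT$ fixed and $IC$ a positive example, even if the output need only be a finite list containing a solution. In (1) and (2), the target can be taken to be $KB$ together with the example and at most one further ground fact.*

**Proof.** *Upper bounds.* Whether a knowledge base satisfies a finite set of constraints is a $\Pi^0_2$ question. With $\emptyset''$ we can therefore find the first solution in an enumeration of all knowledge bases. If $\emptyset''\le_T Z'$, the limit lemma gives a $Z$-computable approximation to this search.

For (3), let $M_h(P)$ be the set of ground atoms $A$ having a proof from $P$ of depth at most $h(A)$. This set is decidable, since there are finitely many trees of clauses to test by unification. With $\emptyset'$, search for a $P$ such that $M_h(P)$ satisfies the clauses of $P$ and the constraints. This is a $\Pi^0_1$ condition, and the target meets it. Any $P$ that meets it has $M(P)=M_h(P)$ and is a solution.

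*Lower bounds.* We use the translations of the instances $(\Gamma,IT,IC_x)$ with intended interpretations $I(x,v)$. They are legitimate by Lemmas 4.3 and 5.2.

Let $y_n$ be the first mark of the first stage preceded by exactly $n$ declarations, if there is such a stage. From $x$ and a program $P$, compute an index $\iota(x,P)$ for the following function. On input $n$ it searches for $y_n$, enumerates $M(P)$ until some $bit_{2,c}(y_n)^*$ appears, and returns $c$.

Suppose $P$ is a solution. Every stage starts with instruction $q_0$, so $y_n$ carries $at_{q_0,1}$. By Lemma 4.3(c) and the constraints (1), exactly one such $c$ exists whenever $y_n$ does. Moreover $c=d_n$ if $d_n$ is declared.

Call a finite list *small for $x$* if, for some $\ell$, all its members satisfy $\iota(x,P)<\mu_x(\ell)$. This is a recursively enumerable (r.e.) condition. Lemma 4.1(c) gives:

> (A) If $x\in\mathit{Inf}$, every list is small. If $x\notin\mathit{Inf}$, no list containing a solution is small.

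By Lemmas 5.1 and 5.2, the run of a $Z$-computable procedure on these instances can be simulated from $x$, $Z$ and $v$. The valuations of $x$ are the infinite paths of a uniformly computable tree over a four-letter alphabet. König's lemma therefore gives:

> (B) The statement that a given $Z$-computation with access to $v$ halts for every valuation $v$ of $x$ is r.e. in $Z$.

Indeed, one searches for a $k$ such that every node of depth $k$ makes the computation halt within $k$ steps, reading only that node.

For (1), take a sound and complete procedure. Every $x$ has a valuation. So by (A), $x\in\mathit{Inf}$ iff for every valuation of $x$ the procedure halts with a small output. By (B), $\mathit{Inf}$ is r.e. in $Z$. Restricting to even $x$ shows that the complement of $\emptyset'$ is r.e. in $Z$, whence $\emptyset'\le_T Z$. The complement of $\mathit{Inf}$ is $\Sigma^0_2$, so it too is now r.e. in $Z$. Thus $\emptyset''\le_T Z$.

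For (3), the same argument applies to even $x$ by Lemma 4.3(d), and yields $\emptyset'\le_T Z$.

For (2), take a procedure that succeeds in the limit. By (A), $x\in\mathit{Inf}$ iff there are a small list and a time $t$ such that

> for some valuation of $x$, this list is the current conjecture at all times from $t$ on.

By (B), the negation of this last condition is r.e. in $Z$. Hence $\mathit{Inf}$ is $\Sigma^0_2$ in $Z$. It is also $\Pi^0_2$, so Post's theorem gives $\emptyset''\le_T Z'$. □

**Theorem 5.4.** *The belief update problem for a finite language $L$ has a computable sound and complete procedure iff $L$ is not rich.*

**Proof.** Theorem 5.3 covers rich languages. If $L$ is not rich, then either its Herbrand base is finite or all its symbols have arity at most one. In the first case satisfaction is plainly decidable. In the second, the Herbrand universe is a finite union of full trees. The least model is then definable in monadic second-order logic as the intersection of all models, so satisfaction is decidable by Rabin's theorem [14]. In both cases enumeration finds a solution. □

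## 6. Discussion

Our constraint theory has exactly one constraint with a disjunctive head, and one is necessary. If all constraints are Horn, the definite ones already form a solution. Their least model lies within the intended interpretation and therefore satisfies the denials.

In the language of $\Gamma$, the only syntactic restriction of [6] that must be dropped is the ban on functors. All our clauses are linked and range-restricted. A fact such as $p(s^n(0))$ can be replaced by $p(s^n(X))\leftarrow zero(X)$, with $zero(0)$ the only extensional fact. The new predicate is definable, so it tells the oracle nothing.

Neither approach to functors suggested in [6] restores completeness in general. Tolerating non-termination does not help, even if the procedure is only asked to converge. In particular, identification in the limit from complete presentations [6, Theorem 5.5] does not extend, because first-order questions generate such a presentation. A depth-bound does restore convergence, but by Theorem 5.3(3) a sufficiently large bound does not restore termination.

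Convergence to one fixed solution matters in Theorem 5.3(2). For a range-restricted target, one can assert every range-restricted definite clause that the oracle confirms. All sufficiently late conjectures are then solutions, although they keep changing. The least-model criterion matters too. If constraints must instead be theorems of the completion, as in one of the alternatives considered in [6], the solutions are r.e. and search finds one whenever one exists.

The lower bounds use only that the true atoms of a solution can be effectively enumerated. They do not cover solutions with negation under the perfect model semantics, where this fails. We leave open the effect of questions that use the subterm order or monadic second-order quantifiers.

## 7. Related work

Gold [9] proved that the computable functions cannot be identified from examples, and Shapiro [15] obtained identification of logic programs under a depth-bound. Gasarch and Smith [8] let the learner ask first-order questions. Gasarch, Pleszkoch and Solovay [7] showed that questions with addition and order do not suffice to learn all computable functions. Adleman and Blum [2] showed that exactly the high sets permit their identification from examples, and Stephan [17] combined such sets with questions.

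These are the closest results to ours. The lower bounds among them concern the input-output behaviour of a function and require the target itself to be learned. Encoding such a function as a logic program introduces auxiliary predicates, which the oracle of [6] exposes. Theorem 5.3 holds with all these predicates exposed and with any solution accepted. Lemma 5.1 is what makes this possible.

Papazov and Flammarion [13] show that observing bounds on running time makes all computable functions learnable in the limit. Our oracle knows every intermediate atom, but it is not told the depth at which an atom is derived.

Several ingredients are borrowed. Withholding a value until a hypothesis commits itself is a technique of Blum and Blum [3] and of Case and Smith [5]. Coding counters by prime powers is due to Minsky [12]. Using locality to control the theory of a structure that simulates a machine goes back to Hanf [10]. Our threads resemble the prophecy variables of Abadi and Lamport [1].

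## 8. Conclusion

Sound and complete belief updating extends from functor-free knowledge bases to the finite languages that are not rich, and no further. In every rich language the problem has degree $\mathbf 0''$, even when the update inserts one example and the target needs at most one additional fact. Measured by Turing degree, an oracle for all first-order questions gives no advantage there over blind search.
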